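# Statistical Learning: the Generalization Error of Empirical Risk Minimization Concentrates at its Stability Constant for Most Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out stability determines the *mean* of the generalization error of Empirical Risk Minimization (ERM). We show that it also determines the *value*. Consider any bounded loss, any distribution and any hypothesis space, convex or not. Suppose that the stability constant is large compared with the sampling error of a single hypothesis and with a complexity term, which is of order $(d/n)\log(n/d)$ in VC dimension $d$. Then, for most sample sizes, the generalization error of every almost minimizer equals the stability constant up to a smaller error with exponential tails. For VC classes and $n\ge d^{5/2+o(1)}$, the worst-case variance is of order $d/n$ at a single sample size, but of order exactly $\sqrt d/n$ on average over sample sizes. The expected error can also be estimated to this accuracy from two training errors. Finally, we bound the hypothesis stability of every penalized ERM by its stability constant plus its mean generalization error, and deduce that stability in the sup norm characterizes compactness.

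## 1 Introduction

A learning algorithm maps a random training set $S$ to a hypothesis $f_S$. Its *generalization error*, the difference $I[f_S]-I_S[f_S]$ between expected and empirical error, is therefore random. Learning theory has mostly asked how large this variable can be. In practice one speaks of *the* amount by which a model overfits, and of *the* learning curve of a model, as if neither depended on the sample. The statistical mechanics of learning calls this property *self-averaging* [18].

Mukherjee, Niyogi, Poggio and Rifkin [16] proved that ERM is consistent exactly when it is cross-validation leave-one-out (CV$_{loo}$) stable. Their proof identifies the stability constant $\beta_n$ with the mean generalization error. They observed that their stability conditions do not give the same control of the variance. For a VC class in the non-realizable setting their martingale estimate of the variance does not even decay, and they asked for a concentration inequality that does better. Uniform convergence bounds the variance by $O(d/n)$, which allows the fluctuations to be as large as the mean.

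Can the fluctuations really be that large? There is a good reason to think so. A non-convex hypothesis space may contain two families that fit the data equally well, one because it is accurate and the other because it is rich. The sample then decides between them, and the expected error takes two very different values.

*We show that such ties can occur only at a small fraction of the sample sizes.*

Earlier concentration results exclude ties through the geometry of the problem. Chatterjee [9] proved that the error of least squares over a convex set concentrates in the Gaussian model. Van de Geer and Wainwright [21] treated regularized ERM under convexity or curvature conditions, and Saumard [17] treated linear models. Kur, Putterman and Rakhlin [15] bounded the variance of least squares over convex classes. For general classes, Boucheron and Massart [4] proved concentration of the *empirical* excess risk. Closest to our setting, Bartlett and Mendelson [2] located the expected error of ERM among the near-maximizers of a deterministic function. This gives concentration when that function has a sharp peak. Later work on stability extended its equivalence with learnability [19] and sharpened the tail bounds of [5] for uniformly stable algorithms [6, 11]. ERM on a VC class is in general not uniformly stable.

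Our result can be stated informally as follows. Fix $N$. Let $\tau$ be the sampling error of one hypothesis, at most of order $N^{-1/2}$, and let $\kappa$ be the *resolution* of the hypothesis space (section 2.3). Put $B=|\beta_N|+\tau+\kappa$. Then, for $10N\le n\le 20N$,

$$I[f_S]-I_S[f_S]=\beta_{n+1}\pm\omega_n$$

with exponential tails, where

$$\frac1N\sum_{n}\Big(\frac{\omega_n}{B}\Big)^2\le C\Big(\frac{\tau}{B}+\Big(\frac{\kappa}{B}\Big)^{2/3}\Big).$$

No convexity, smoothness, margin condition or uniqueness of the minimizer is assumed. The result has three consequences:

1. when $\beta_N$ dominates $\tau+\kappa$, the stability constant gives the generalization error itself, with leading constant one and error $o(\beta_N)$;

2. for VC classes, the typical fluctuation is $d^{1/4}/\sqrt n$ rather than $\sqrt{d/n}$ once $n\ge d^{5/2+o(1)}$, and the exponent $1/4$ is optimal;

3. the expected error can be read from the empirical errors at two sample sizes, by a formula that extends Akaike's correction [1] to non-convex and non-smooth models.

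Section 2 contains the definitions. Section 3 proves the main result. Section 4 applies it to VC classes and to compact classes, and then answers two further questions of [16], on hypothesis stability and on compactness. Section 5 discusses the limits of the results. The lower bounds and the proof on compactness are in the appendices.

## 2 Background: stability and resolution

### 2.1 The learning problem

Let $z_1,z_2,\dots$ be drawn i.i.d. from a distribution $\mu$ on $Z$, and let $S=S_n=(z_1,\dots,z_n)$. We write $S^i$ for $S$ without $z_i$. A hypothesis $f\in\mathcal H$ has a real loss $V(f,z)$, and

$$I[f]=\mathbb E_zV(f,z),\qquad I_S[f]=\frac1n\sum_{i=1}^nV(f,z_i).$$

We set

$$I^*=\inf_{f\in\mathcal H}I[f],\qquad r(f)=I[f]-I^*,\qquad \hat e_n=\inf_{f\in\mathcal H}I_{S_n}[f].$$

Except in Theorem 4.3 we assume that, for all $f$ and $z$,

$$|V(f,z)|\le M,\qquad \mathbb E_zV(f,z)^2\le\sigma^2\le M^2 .$$

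In particular $0\le r\le2\sigma$. One may always take $\sigma=M$. Subtracting a function of $z$ alone from the loss does not change the minimizers, and can make both numbers small.

For measurability we assume that suprema over $\mathcal H$ can be restricted to a countable subset and that learning maps are measurable. The letters $C,c$ denote positive universal constants, which may change from line to line.

### 2.2 Empirical Risk Minimization and its stability constant

A hypothesis $f$ is a *$\xi$-minimizer* on $S_n$ if $I_{S_n}[f]\le\hat e_n+\xi$. An *ERM with tolerance $\xi$* is a symmetric map $S\mapsto f_S$ that returns a $\xi$-minimizer. It is *exact* if $\xi=0$.

**Definition 2.1** *The stability constant of a symmetric learning map is*

$$\beta_n=\mathbb E\big[V(f_{S^i},z_i)-V(f_S,z_i)\big]=\mathbb E\,I[f_{S_{n-1}}]-\mathbb E\,I_{S_n}[f_{S_n}].$$

This is the distribution-dependent pseudoPH constant of [16]. For exact ERM the integrand is nonnegative, so $\beta_n\to0$ is equivalent to CV$_{loo}$ stability [16, Lemmas 3.1 and 3.4]. For ERM with tolerance $\xi$, the definition gives

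$$0\le I^*-\mathbb E\hat e_n\le\beta_n+\xi. \tag{1}$$

### 2.3 The resolution of a hypothesis space

Let $X_f(z)=I[f]-V(f,z)$, and let

$$Y_n(f)=\frac1{\sqrt n}\sum_{i=1}^nX_f(z_i)=\sqrt n\,\big(I[f]-I_{S_n}[f]\big).$$

**Definition 2.2** *$\mathcal H$ has resolution $\kappa$ at size $N$ if there is a map $\pi:\mathcal H\to\mathcal H$ with finite range $G$ such that*

$$\frac{M\log(2|G|)}{N}+\frac1{\sqrt N}\,\mathbb E\sup_{f}|Y_N(f)-Y_N(\pi f)|\le\kappa .$$

An average over $n\ge N$ points is the mean of the averages over subsamples of size $N$. Hence, by Jensen's inequality,

$$\mathbb E\sup_f|Y_n(f)-Y_n(\pi f)|\le\sqrt n\,\kappa\qquad(n\ge N). \tag{2}$$

In Definition 2.2 the entropy per example appears without a square root. For this reason the resolution is often much smaller than the rate of uniform convergence. For VC classes the two are of order $(d/N)\log(eN/d)$ and $\sqrt{d/N}$ respectively.

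## 3 Stability, learning curves and concentration of ERM

Throughout this section $N\ge4$ is fixed, $\mathcal H$ has resolution $\kappa$ at size $N$, and $f_S$ is an ERM with tolerance $\xi$ at all sizes from $N-1$ to $21N$. We put $\tau=\sigma/\sqrt N+\xi$, take any number $B\ge|\beta_N|+\tau+\kappa$, and define

$$\Lambda=\frac\tau B+\Big(\frac\kappa B\Big)^{2/3},\qquad \eta=\Big(\frac\kappa B\Big)^{1/3}.$$

We will use the following relations freely:

$$\eta\le1,\qquad\eta^2\le\Lambda\le2,\qquad \kappa/\eta\le B,\qquad\tau+\kappa\le\tau+\kappa/\eta=B\Lambda,\qquad M\le2N\kappa .$$

**A short summary of the argument**

ERM maximizes $Y_n(f)-\sqrt n\,r(f)$. The sample size enters twice: through the noise $Y_n$, and through the coefficient of the signal $r$. We separate the two roles by defining

$$F_n(\lambda)=\sup_{f\in\mathcal H}\{Y_n(f)-\lambda r(f)\},\qquad\text{so that}\qquad F_n(\sqrt n)=\sqrt n\,(I^*-\hat e_n). \tag{3}$$

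The function $F_n$ is convex and close to its mean, and $-r(f_S)$ is approximately its slope at $\sqrt n$. So $r(f_S)$ concentrates unless $\mathbb EF_n$ bends sharply near $\sqrt n$. A convex function has few sharp bends, but a bend could move with $n$ and always sit at $\sqrt n$. A leave-one-out comparison excludes this, by showing that $\mathbb EF_n$ hardly depends on $n$.

Passing from concentration of a convex function to concentration of its slope is a standard step in spin glass theory [12]. There one averages over a free parameter of the model. Here $\lambda$ is not free, and the sample size has to take its place. In the Gaussian model, the derivative in the signal strength is also the basis of the area identity in [23].

### 3.1 Probabilistic preliminaries

We use Talagrand's inequality [20, Theorem 1.4] in the following form. Let $W=\sup_g\sum_{i\le n}g(z_i)$, over a countable class of functions bounded in absolute value by $U$, and let $v=\mathbb E\sup_g\sum_{i\le n}g(z_i)^2$. Then, with probability at least $1-Ce^{-t}$,

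$$|W-\mathbb EW|\le C(\sqrt{vt}+Ut).$$

The other standard inequalities that we use are in [3].

**Lemma 3.1** *Let $n\ge N$, $0\le\lambda\le2\sqrt n$ and $t\ge0$. With probability at least $1-Ce^{-t}$,*

$$|F_n(\lambda)-\mathbb EF_n(\lambda)|\le C\sqrt N\,B\Lambda\,(1+t).$$

PROOF: We have $\sqrt nF_n(\lambda)=\sup_f\sum_ig_f(z_i)$, where $g_f=X_f-\lambda r(f)/\sqrt n$. These functions satisfy $|g_f|\le|V(f,\cdot)|+5\sigma\le6M$.

By (2) and Bernstein's maximal inequality on $G$,

$$\mathbb E\sup_f|I[f]-I_S[f]|\le C\big(\kappa+\sigma\sqrt{\kappa/M}\big).$$

Symmetrization and contraction then give

$$\mathbb E\sup_f\frac1n\sum_iV(f,z_i)^2\le\sigma^2+CM\Big(\mathbb E\sup_f|I[f]-I_S[f]|+\frac\sigma{\sqrt n}\Big)\le C(\sigma^2+M\kappa).$$

Thus $v\le Cn(\sigma^2+M\kappa)$. By Talagrand's inequality the deviation of $F_n(\lambda)$ is at most

$$C\Big(\sqrt{(\sigma^2+M\kappa)t}+\frac{Mt}{\sqrt n}\Big)\le C(\sigma+\sqrt N\kappa)(1+t)\le C\sqrt N B\Lambda(1+t).\qquad\square$$

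### 3.2 A leave-one-out comparison between sample sizes

The next lemma says that a smoothed maximum depends on the weights of the examples almost only through the sum of their squares. Smoothing a maximum by a log-sum-exp and then interpolating is a known device [8, 10]. The relation between self-influence and posterior variance is also behind Watanabe's equations of state [22]. What we need is a version with a multiplicative error.

**Lemma 3.2** *Let $G$ be finite, let $a\in\mathbb R^G$, and let $X_g:Z\to[-L,L]$ have mean zero for each $g\in G$. For $w\in[0,\bar w]^m$ define*

$$\psi(w)=\mathbb E\log\sum_{g\in G}\exp\Big(\sum_{i=1}^mw_iX_g(z_i)-a_g\Big).$$

*If $w,w'\in[0,\bar w]^m$ satisfy*

$$\sum_i(w_i'^2-w_i^2)_+\ \ge\ e^{8L\bar w}\sum_i(w_i^2-w_i'^2)_+,$$

*then $\psi(w')\ge\psi(w)$.*

PROOF: Let $P_w$ be the random probability on $G$ that is proportional to the terms of the sum. Let $\mathrm{Var}_w(z)$ be the variance of $g\mapsto X_g(z)$ under $P_w$. Let $v(w)=\mathbb E\,\mathrm{Var}_w(z)$, where $z$ is a new independent example. Differentiation gives

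$$\frac{\partial\psi}{\partial w_i}=\mathbb E\sum_gP_w(g)X_g(z_i),\qquad\frac{\partial^2\psi}{\partial w_i^2}=\mathbb E\,\mathrm{Var}_w(z_i).$$

Let $w^0$ be $w$ with its $i$-th coordinate set to zero. Then $P_{w^0}$ is independent of $z_i$. So at $w^0$ the first derivative vanishes and the second equals $v(w^0)$.

Moving $w_i$ within $[0,\bar w]$ multiplies each $P_w(g)$ by a factor between $e^{-2L\bar w}$ and $e^{2L\bar w}$. The same holds for every variance, since $\mathrm{Var}_w(z)=\min_b\sum_gP_w(g)(X_g(z)-b)^2$. We apply this once at $z_i$ and once at $z$. It shows that, on the segment from $w^0$ to $w$, the second derivative lies within a factor $e^{4L\bar w}$ of $v(w)$. Integrating along the segment, we obtain for $w_i>0$

$$\tfrac12e^{-4L\bar w}\,v(w)\le\frac{\partial\psi}{\partial(w_i^2)}\le\tfrac12e^{4L\bar w}\,v(w).$$

The number $v(w)$ does not depend on $i$. Now move the squared weights linearly from $(w_i^2)$ to $(w_i'^2)$. In the interior of this path every coordinate that moves is positive, and the hypothesis makes the derivative of $\psi$ nonnegative. $\square$

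**Lemma 3.3** *There are smooth convex functions $\Psi_n$, for $9N\le n\le21N$, and a number $\varepsilon\le CB\sqrt\Lambda$, such that*

*a) $|\Psi_n(\lambda)-\mathbb EF_n(\lambda)|\le C\sqrt NB\Lambda$ for $\lambda\ge0$;*

*b) $|\Psi_n(\lambda)-\Psi_m(\lambda)|\le\varepsilon\,|\sqrt n-\sqrt m|$ for $\lambda\ge3\sqrt N$;*

*c) the numbers $p_n=-\Psi_n'(\sqrt n)$ satisfy $0\le p_n\le\min(CB,2\sigma)$.*

PROOF: Take $\pi$ and $G$ from Definition 2.2. Put $\bar r(g)=\inf\{r(f):\pi f=g\}$ and $\theta=\eta\sqrt N/(96M)$. For $n\ge N$ and $b>0$ define

$$\Psi_n(b,\lambda)=\frac1\theta\,\mathbb E\log\sum_{g\in G}\exp\theta\big(bY_n(g)-\lambda\bar r(g)\big),\qquad\Psi_n(\lambda)=\Psi_n(1,\lambda).$$

This function is smooth and jointly convex in $(b,\lambda)$. It satisfies

$$0\le\Psi_n(b,\lambda)-\mathbb E\max_g\{bY_n(g)-\lambda\bar r(g)\}\le\frac{\log|G|}\theta\le96\sqrt N\,\frac\kappa\eta. \tag{4}$$

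For $\lambda\ge0$ we have $\max_g\{Y_n(g)-\lambda\bar r(g)\}=\sup_f\{Y_n(\pi f)-\lambda r(f)\}$. So (a) follows from (2) and (4).

Now let $n,m\ge N$ and $D=|n-m|/\max(n,m)$. We claim that

$$\Psi_n(b,\lambda)\le\Psi_m(b',\lambda)\qquad\text{whenever}\qquad b(1+\eta D/2)\le b'\le3. \tag{5}$$

Let $w$ give weight $\theta b/\sqrt n$ to the first $n$ examples, and let $w'$ give weight $\theta b'/\sqrt m$ to the first $m$. All other weights are zero. We may take $L=2M$ and $\bar w=3\theta/\sqrt N$, so that $e^{8L\bar w}=e^{\eta/2}\le1+\eta$. The total decrease of the squared weights is at most $\theta^2b^2D$. The total increase exceeds it by $\theta^2(b'^2-b^2)\ge\eta\,\theta^2b^2D$. Lemma 3.2 therefore gives (5).

Next we bring in stability. Let $b\in\{1,2\}$ and $\lambda\ge\frac32b\sqrt N$. By (5) with $m=N$, followed by (4), (2), (3) and (1),

$$\Psi_n(b,\lambda)\le\Psi_N(\tfrac32b,\lambda)\le\tfrac32b\,\big(\mathbb EF_N(\sqrt N)+\sqrt N\kappa\big)+96\sqrt NB\le99\sqrt NB.$$

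Some $g\in G$ has $\bar r(g)=0$, and $\mathbb EY_n(g)=0$. Hence

$$0\le\Psi_n(b,\lambda)\le99\sqrt NB. \tag{6}$$

Let $\lambda\ge3\sqrt N$. By (5), convexity in $b$, and (6),

$$\Psi_n(\lambda)\le\Psi_m\Big(1+\frac{\eta D}2,\lambda\Big)\le\Psi_m(\lambda)+\frac{\eta D}2\big(\Psi_m(2,\lambda)-\Psi_m(1,\lambda)\big)\le\Psi_m(\lambda)+50\,\eta D\sqrt NB.$$

We have $D\le2|\sqrt n-\sqrt m|/\sqrt N$ and $\eta\le\sqrt\Lambda$. Exchanging $n$ and $m$ proves (b).

Finally, $p_n$ is an average of values of $\bar r$, so $0\le p_n\le2\sigma$. By convexity and (6),

$$p_n\le\frac{\Psi_n(2\sqrt N)-\Psi_n(\sqrt n)}{\sqrt n-2\sqrt N}\le99B .\qquad\square$$

### 3.3 The expected error follows a deterministic curve

The next theorem holds at every sample size in the window. It involves the following statistic, which uses only two minimal training errors:

$$\hat I_{n,k}=\frac{\sqrt n\;\hat e_n-\sqrt{n-k}\;\hat e_{n-k}}{\sqrt n-\sqrt{n-k}}. \tag{7}$$

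**Theorem 3.1** *There is a nonincreasing deterministic sequence $(\rho_n)_{9N\le n\le21N}$, with $0\le\rho_n-I^*\le\min(CB,2\sigma)$, that has the following property. Let $10N\le n\le20N$, $1\le k\le N$ and $t\ge0$. With probability at least $1-Ce^{-t}$, every $\xi$-minimizer $f$ on $S_n$ satisfies*

$$\rho_{n+k}-\Delta\ \le\ I[f]\ \le\ \hat I_{n,k}+\Delta\ \le\ \rho_{n-k}+2\Delta,$$

*where*

$$\Delta=CB\Big(\sqrt\Lambda+(1+t)\,\Lambda\,\frac Nk\Big).$$

PROOF: We first construct the curve. Let $m>n$ be two sizes in $[9N,21N]$, and let $h=\sqrt m-\sqrt n$. By convexity,

$$\Psi_n(\sqrt m)\ge\Psi_n(\sqrt n)-hp_n,\qquad\Psi_m(\sqrt n)\ge\Psi_m(\sqrt m)+hp_m .$$

Adding these inequalities and using Lemma 3.3(b) twice gives $p_m\le p_n+2\varepsilon$. Define $\rho_n=I^*+\max_{n\le m\le21N}p_m$. This sequence is nonincreasing, it has the stated range, and

$$p_n\le\rho_n-I^*\le p_n+2\varepsilon. \tag{8}$$

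Now fix $n,k,t$, and let $s=C\sqrt NB\Lambda(1+t)$ with $C$ so large that $s\ge\sqrt n\,\xi$. By Lemmas 3.1 and 3.3(a), with probability at least $1-Ce^{-t}$ each of the four variables

$$F_n(\sqrt{n-k}),\quad F_n(\sqrt n),\quad F_n(\sqrt{n+k}),\quad F_{n-k}(\sqrt{n-k})$$

is within $s$ of the corresponding value of $\Psi$. We work on this event.

A $\xi$-minimizer satisfies $Y_n(f)-\sqrt n\,r(f)\ge F_n(\sqrt n)-s$. Hence, for every $\lambda$,

$$(\lambda-\sqrt n)\,r(f)\ge F_n(\sqrt n)-F_n(\lambda)-s. \tag{9}$$

Take first $m=n+k$, $\lambda=\sqrt m$ and $h=\sqrt m-\sqrt n$. By (9), Lemma 3.3(b) and convexity,

$$h\,r(f)\ge\Psi_m(\sqrt n)-\Psi_m(\sqrt m)-3s-2\varepsilon h\ge hp_m-3s-2\varepsilon h .$$

Take next $m=n-k$, $\lambda=\sqrt m$ and $h=\sqrt n-\sqrt m$. By (3) and (7),

$$F_m(\sqrt m)-F_n(\sqrt n)=h\,(\hat I_{n,k}-I^*).$$

Also $F_n(\sqrt m)\le F_m(\sqrt m)+2s+\varepsilon h$. So (9) gives

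$$h\,r(f)\le h\,(\hat I_{n,k}-I^*)+3s+\varepsilon h .$$

For the same $m$, convexity gives

$$h\,(\hat I_{n,k}-I^*)\le\Psi_m(\sqrt m)-\Psi_m(\sqrt n)+2s+\varepsilon h\le hp_m+2s+\varepsilon h .$$

In both cases $h\ge k/(10\sqrt N)$. We divide the three inequalities by $h$ and apply (8). $\square$

### 3.4 A monotone curve is flat at most sample sizes

Theorem 3.1 gives concentration at $n$ if the curve falls little on a long interval around $n$. We choose the length of this interval separately for each $n$.

**Lemma 3.4** *Let $(\rho_n)_{n\in\mathbb Z}$ be nonincreasing, with total decrease at most $T$, and let $A>0$. Let $j(n)$ be the least $k\in\{1,2,4,\dots\}$ such that $\rho_{n-k}-\rho_{n+k}>A/k$, or $\infty$ if there is none. Then*

$$\sum_nj(n)^{-2}\le18\,T/A.$$

PROOF: Give the integer $i$ the mass $\nu(i)=\rho_i-\rho_{i+1}$. Call a dyadic interval $Q$ of integers *heavy* if $\nu(Q)>A/(3|Q|)$.

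Suppose that $j(n)=k<\infty$. The interval $[n-k,n+k)$ is covered by the dyadic interval of length $k$ that contains $n$ and by its two neighbors. One of these three is heavy. A given heavy interval $Q$ arises in this way from at most $3|Q|$ values of $n$. Therefore

$$\sum_nj(n)^{-2}\le3\sum_{Q\text{ heavy}}\frac1{|Q|}.$$

Every heavy interval contains a minimal heavy interval $Q_0$, and the minimal ones are disjoint. The sum of $1/|Q|$ over all dyadic $Q\supseteq Q_0$ is $2/|Q_0|<6\nu(Q_0)/A$. Summing over $Q_0$ proves the lemma. $\square$

### 3.5 Main result

**Theorem 3.2** *There are numbers $\omega_n$, for $10N\le n\le20N$, such that*

$$\frac1N\sum_{n=10N}^{20N}\omega_n^2\ \le\ CB^2\Lambda\ =\ C\big(B\tau+B^{4/3}\kappa^{2/3}\big) \tag{10}$$

*and the following hold.*

*a) For each such $n$ and each $t\ge0$, with probability at least $1-Ce^{-t}$, every $\xi$-minimizer $f$ on $S_n$ satisfies*

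$$\big|I[f]-\mathbb E\,I[f_{S_n}]\big|\le(1+t)\,\omega_n\qquad\text{and}\qquad\big|I[f]-I_{S_n}[f]-\beta_{n+1}\big|\le(1+t)\,\omega_n .$$

*b) For $k=\lceil N\min(1,\sqrt\Lambda)\rceil$,*

$$\frac1N\sum_{n=10N}^{20N}\mathbb E\,\big|\hat I_{n,k}-I[f_{S_n}]\big|\le CB\sqrt\Lambda .$$

PROOF: Extend $\rho$ to all integers by constants on both sides. Its total decrease is at most $T=\min(CB,2\sigma)$. Apply Lemma 3.4 with $A=NB\Lambda$. Since $T\le2\sigma\le N\tau\le A$, we have $j(n)\ge2$ for every $n$.

Let $k_n$ be the largest power of two that is at most $\min(j(n)/2,N)$. Then $\rho_{n-k_n}-\rho_{n+k_n}\le A/k_n$. Put $\omega_n'=B\sqrt\Lambda+A/k_n$. By Theorem 3.1, with probability at least $1-Ce^{-t}$ every $\xi$-minimizer satisfies

$$|I[f]-\rho_n|\le C(1+t)\,\omega_n' . \tag{11}$$

By Lemma 3.4,

$$\sum_{n=10N}^{20N}\frac{A^2}{k_n^2}\le CA^2\sum_{n=10N}^{20N}\Big(\frac1{j(n)^2}+\frac1{N^2}\Big)\le C\Big(AT+\frac{A^2}N\Big)\le CNB^2\Lambda .$$

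So (10) holds for any fixed multiple $\omega_n$ of $\omega'_n$. Integrating the tail in (11) gives $|\mathbb EI[f_{S_n}]-\rho_n|\le C\omega_n'$. This proves the first inequality in (a).

For the second, (3) and Lemma 3.1 show that, with probability at least $1-Ce^{-t}$, all $\xi$-minimizers satisfy $|I_{S_n}[f]-\mathbb E\hat e_n|\le C(1+t)B\Lambda$. Also $|\hat e_{n+1}-\hat e_n|\le2M/(n+1)$. Hence

$$\big|\beta_{n+1}-\big(\mathbb EI[f_{S_n}]-\mathbb E\hat e_n\big)\big|\le\xi+\frac{2M}{n+1}\le CB\Lambda .$$

Since $B\Lambda\le A/k_n$, the second inequality follows from the first, with a larger multiple of $\omega'_n$.

For (b), integrate the tail in Theorem 3.1 with the given $k$. This gives

$$\mathbb E|\hat I_{n,k}-I[f_{S_n}]|\le\rho_{n-k}-\rho_{n+k}+CB\sqrt\Lambda.$$

The differences $\rho_{n-k}-\rho_{n+k}$ sum to at most $2kT\le CNB\sqrt\Lambda+4\sigma$, and $\sigma\le NB\Lambda$. $\square$

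REMARKS:

1. Take $B=|\beta_N|+\tau+\kappa$. If $\beta_N/(\tau+\kappa)\to\infty$ along a sequence of problems, then $\Lambda\to0$. By Markov's inequality, $\omega_n\le B\Lambda^{1/4}$ outside a fraction $C\sqrt\Lambda$ of the window. At the remaining sample sizes the generalization error is $\beta_{n+1}+o(\beta_N)$ in probability.

2. The conclusion holds for all $\xi$-minimizers at once. Two algorithms that reach the tolerance $\xi$, even on independent samples, may return very different hypotheses. At these sample sizes their expected errors nevertheless agree to first order.

3. The bound $I[f]\le\hat I_{n,k}+\Delta$ of Theorem 3.1 has no exceptional sample sizes. Averaging over $n$ is needed only to show that it is tight.

## 4 Variance, stability and size of the hypothesis space

### 4.1 VC classes

Let $W_n$ denote either $I[f_S]$ or $I[f_S]-I_S[f_S]$, with $|S|=n$. For classification with the $0$–$1$ loss, the pseudo-dimension of the loss class is the VC dimension of $\mathcal H$.

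**Theorem 4.1** *Let $N\ge\max(d,4)$.*

*a) Suppose that the loss class takes values in $[0,1]$ and has pseudo-dimension at most $d$. For every $\mu$ and every ERM with tolerance $N^{-1/2}$,*

$$\frac1N\sum_{n=10N}^{20N}\mathrm{Var}(W_n)\le C\left(\frac{\sqrt d}N+\Big(\frac dN\Big)^{4/3}\log^{2/3}\frac{eN}d\right).$$

*b) If $d$ exceeds a universal constant, there is a binary classification problem of VC dimension at most $d$ in which every exact ERM has $\mathrm{Var}(W_n)\ge c\sqrt d/N$ for all $10N\le n\le20N$.*

*c) For such $d$ and any single $n$ in this range, there is a problem of the same kind in which every exact ERM has $\mathrm{Var}(W_n)\ge c\,d/N$.*

PROOF: Parts (b) and (c) are proved in Appendix 6.1. For (a) we use two known facts.

First, the loss class has $L_2(Q)$ covering numbers at most $(C/u)^{2d}$, for every probability $Q$ and $0<u\le1$ [13].

Second, consider a class of functions bounded by $1$ whose $L_2(Q)$ covering numbers are at most $(A/u)^v$ for all $Q$, with $A\ge e$ and $v\ge1$. Suppose that their $L_2(\mu)$ norms are at most $\delta\le1$. Then the expected maximal difference between empirical and true means on $N$ points is at most

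$$C\Big(\delta\sqrt{\frac{v\log(A/\delta)}N}+\frac{v\log(A/\delta)}N\Big)$$

by [10, Corollary 5.1].

With $\delta=1$ these facts give $|\beta_N|\le C\sqrt{d/N}$. Now take $\delta=\sqrt{d/N}$, and let $\pi$ project onto a $\delta$-net of the loss class in $L_2(\mu)$. The differences $V(f,\cdot)-V(\pi f,\cdot)$ satisfy the second fact with $v=4d$. So $\mathcal H$ has resolution $\kappa=C(d/N)\log(eN/d)$. Apply Theorem 3.2 with $M=\sigma=1$ and $B=C\sqrt{d/N}$, and note that $\mathrm{Var}(W_n)\le C\omega_n^2$. $\square$

REMARKS:

1. The average variance is $o(d/N)$ whenever $d\to\infty$ and $d/N\to0$. For $N\ge d^{5/2}\log^2(ed)$ the first term in (a) dominates up to a constant, and the worst-case average variance is of order exactly $\sqrt d/N$. By (c), the average over $n$ cannot be removed.

2. The resolution cannot be removed either. Let $\mu$ be uniform on $40N$ points, and let the losses be the indicators of sets of at most $d\le N$ points. An exact ERM may return either the empty set or $d$ unseen points, according to the parity of the number of examples in the first half of the domain. At every $n$ in the window, the mean and the standard deviation of its generalization error are both $d/(80N)$.

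### 4.2 Compact classes without convexity

Theorem 3.2 also applies to a fixed hypothesis space, at rates faster than $n^{-1/2}$. Let $X$ be a compact metric space and $Z=X\times[-1,1]$. Let $V$ be the square loss, and let $\mathcal H\subset C(X)$ consist of functions with values in $[-1,1]$.

**Theorem 4.2** *Suppose that the sup-norm covering numbers of $\mathcal H$ satisfy $\log\mathcal N(u)\le Au^{-p}$ with $0<p<2$, and that the regression function $f^*$ belongs to $\mathcal H$. Let $\delta_n=n^{-1/(2+p)}$, and consider an ERM with tolerance $o(\delta_n^2)$. There are a deterministic sequence $(x_n)$ and a set of sample sizes of density one along which*

$$\frac{I[f_S]-I^*-x_n}{\delta_n^2}\to0\quad\text{in probability.}$$

Here $\delta_n^2$ is the classical rate for $I[f_S]-I^*$ itself. The entropy condition holds for every subset of a Sobolev ball $H^s([0,1]^q)$ with $2s>q$.

PROOF: In this proof, constants may depend on $A$ and $p$. By the localized excess risk bound [14], there is a $K$ such that, with probability tending to one, all $\delta_n^2$-minimizers on $S_n$ satisfy $\|f-f^*\|_{L_2}\le K\delta_n$. Write $\delta=\delta_N$ and

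$$\mathcal H_N=\{f\in\mathcal H:\|f-f^*\|_{L_2}\le K\delta\}.$$

For $10N\le n\le20N$, the hypothesis $f_S$ is then, with probability tending to one, a $\xi$-minimizer over $\mathcal H_N$, where $0<\xi=o(\delta^2)$.

We apply Theorem 3.2 to an ERM with tolerance $\xi$ on $\mathcal H_N$. We use the loss $V(f,z)-V(f^*,z)$, restricted to the support of $\mu$. We may take $\sigma=4K\delta$, so $\tau=o(\delta^2)$. The closure of $\mathcal H$ is compact, so in it $L_2$ convergence implies uniform convergence on the support. We may therefore take $M=M_N\to0$. Since $\delta^{-p}=N\delta^2$, Dudley's entropy bound gives $|\beta_N|\le C\delta^2$.

Let $\pi$ project onto a sup-norm net of $\mathcal H_N$ of radius $u\delta$, with $u\le1$. Dudley's bound again shows that $\mathcal H_N$ has resolution

$$\kappa=C\big(M_Nu^{-p}+u^{1-p/2}\big)\delta^2 .$$

With $u=M_N^{1/(2p)}$ this is $o(\delta^2)$. So we may take $B=C\delta^2$, and $\Lambda\to0$. By (10), $\omega_n=o(\delta^2)$ for all but $o(N)$ sizes in the window. The windows for $N=4,8,16,\dots$ cover all large integers. $\square$

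### 4.3 Hypothesis stability and compactness

The stability constant measures the effect of an example on its own loss. Hypothesis stability measures its effect on the loss at a new point. It was conjectured in [16] that ERM on a uniform Glivenko-Cantelli (uGC) class has hypothesis stability. Results of this kind were proved for Donsker classes by Caponnetto and Rakhlin [7], and for convex least squares in [15]. The following inequality needs no condition on the class and allows any penalty.

**Theorem 4.3** *Let $R:\mathcal H\to\mathbb R$ be arbitrary. Suppose that, on samples of sizes $n-1$ and $n$, a symmetric learning map minimizes*

$$J_S(f)=\sum_{z_i\in S}V(f,z_i)+R(f)$$

*to within $s$. The loss may be unbounded, provided that $V(f_S,z)$, $V(f_{S^i},z)$ and $V(f_S,z_i)$ are integrable. Then*

$$\mathbb E_{S,z}\big|V(f_S,z)-V(f_{S^i},z)\big|\ \le\ \beta_n+\mathbb E\big(I[f_S]-I_S[f_S]\big)+4s .$$

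PROOF: Let $T=S^i$ and $u=z_i$. Write $f_0,f_u,f_z$ for the outputs on $T$, $(T,u)$ and $(T,z)$. By almost optimality, both

$$P(z)=J_{T,z}(f_0)-J_{T,z}(f_z)+s\qquad\text{and}\qquad Q(u)=J_T(f_u)-J_T(f_0)+s$$

are nonnegative. Since $P(z)+Q(z)=V(f_0,z)-V(f_z,z)+2s$, we have $\mathbb EP+\mathbb EQ=\beta_n+2s$.

Let $D=V(f_u,z)-V(f_0,z)$. Then

$$D+P(z)+Q(u)=J_{T,z}(f_u)-J_{T,z}(f_z)+2s\ge0 .$$

So the negative part of $D$ has mean at most $\beta_n+2s$. By Definition 2.1, $\mathbb ED=\mathbb E(I[f_S]-I_S[f_S])-\beta_n$. The identity $|D|=D+2D_-$ finishes the proof. $\square$

Take $R=0$ and the tolerance $o(1/n)$ used in [16], so that $s\to0$. On a uGC class the right-hand side tends to zero uniformly in $\mu$, which gives the conjectured statement.

The same paper asked for a stability condition that characterizes compactness, and obtained one direction only for convex classes. Theorem 4.3 removes this restriction.

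**Theorem 4.4** *Let $X$, $Z$, $V$ and $\mathcal H$ be as in the first paragraph of section 4.2. The following are equivalent:*

*a) $\mathcal H$ is relatively compact in $C(X)$;*

*b) for every $\mu$ and every ERM with tolerance $o(1/n)$,*

$$\sup_{z\in\operatorname{supp}\mu}|V(f_S,z)-V(f_{S^i},z)|\to0\quad\text{in probability.}$$

The proof is in Appendix 6.2.

## 5 Discussion

The main result can be read in two ways.

- (*A*): As a statement about stability. In [16] the mean of the generalization error is controlled by CV$_{loo}$ stability, and its variance by a separate and much stronger condition on the expected error. Theorem 3.2 shows that, above the resolution of the class, the first constant controls both. The variance is large only where the learning curve falls steeply, and the total fall is itself at most of order $B$.

- (*B*): As a statement about learning curves. For $k$ small compared with $n$, formula (7) reads
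$$\hat I_{n,k}-\hat e_n\approx2n\,\frac{\hat e_n-\hat e_{n-k}}k .$$
The generalization error is thus twice the growth of the training error per unit of $\log n$. If the training error follows the curve $I^*-a/n$, formula (7) returns $I^*+a/\sqrt{n(n-k)}$, which is Akaike's correction. The factor two does not depend on a quadratic expansion of the risk. It comes from the square-root scaling of Lemma 3.2.

The results have limits, which suggest some questions.

1. We have not determined the average variance for VC classes in the range $d\ll N\ll d^{5/2}$. Our examples give the lower bound $c(\sqrt d/N+d^2/N^2)$. We do not know whether it is attained up to logarithms.

2. Theorem 3.2 gives no self-averaging when the stability constant is comparable to the resolution. This includes the regime in which $d$ is proportional to $n$. Remark 2 of section 4.1 shows that further assumptions are needed there.

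3. The theorems concern global almost minimizers. They apply to an iterative algorithm only when its optimization error is small compared with the stability constant.

## 6 Appendices

### 6.1 Lower bounds for VC classes

**The construction**

We build a sequence of levels, in which each level is richer and less accurate than the one before. Fix integers $m,q\ge1$ with $d/4\le mq\le d/2$, and thresholds $0=x_0<x_1<\dots<x_m\le1$. An example has one of three types, each with probability $1/3$. A hypothesis is a pair $(j,E)$, with *level* $j\in\{0,\dots,m\}$ and $E\subseteq\{1,\dots,jq\}$.

| Type | The example carries | Loss of $(j,E)$ |
|---|---|---|
| 1 | independent fair bits $b_0,\dots,b_m$ | $b_j$ |
| 2 | a uniform cell $\ell\in\{1,\dots,mq\}$ and an independent fair bit $b$ | $b\oplus\mathbf 1[\ell\in E]$ |
| 3 | a uniform $u\in[0,1]$ | $\mathbf 1[u\le x_j]$ |

This is a classification problem in which the label is $0$ and the prediction equals the loss. There are at most $2^{mq+1}$ hypotheses, so the VC dimension is at most $d$. Every hypothesis of level $j$ has expected error $(1+x_j)/3$.

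Let $L_j$ be the least number of training errors at level $j$. Then

$$L_j-L_{j-1}=(A_j-A_{j-1})-T_j+K_j .$$

Here $A_j$ counts the examples of type 1 with $b_j=1$, and $K_j$ counts those of type 3 with $u\in(x_{j-1},x_j]$. The remaining term is $T_j=\sum_{(j-1)q<\ell\le jq}(D_\ell)_+$, where $D_\ell$ is the number of ones minus the number of zeros in cell $\ell$.

The variable $D_\ell$ is symmetric, with variance $v=n/(3mq)\ge1$ and fourth moment at most $4v^2$. Hence $\sqrt v/4\le\mathbb E(D_\ell)_+\le\sqrt v/2$. Put $h=m^{-1}\sqrt{mq/N}$, so that $h\le1/m$. For $10N\le n\le20N$ we get

$$nh/32\le\mathbb ET_j\le nh/10 .$$

It follows that $\mathbb E(L_j-L_{j-1})\le-nh/100$ if $x_j-x_{j-1}=h/20$, and that $\mathbb E(L_j-L_{j-1})\ge nh/100$ if $x_j-x_{j-1}=h$. By bounded differences, $\mathrm{Var}(L_j-L_{j-1})\le n$. So in either case $L_j-L_{j-1}$ has the strict sign of its mean, except with probability at most

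$$\frac{10^4}{nh^2}\le\frac{10^3m}q. \tag{12}$$

**Proof of Theorem 4.1(b)**

Take $m=\lceil8d^{1/4}\rceil$ and $q=\lfloor d/(2m)\rfloor$. Let the increments $x_j-x_{j-1}$ grow linearly from $h/20$ at $j=1$ to $h$ at $j=m$. Then $x_m\le mh\le1$. We show that, for large $d$, no level is selected with probability above $15/16$. For the levels $0$ and $m$ this follows from (12).

If an interior level $j$ is selected, then the second difference

$$L_{j+1}-2L_j+L_{j-1}=(A_{j+1}-2A_j+A_{j-1})-(T_{j+1}-T_j)+(K_{j+1}-K_j)$$

is nonnegative. The first bracket is a sum of $n$ i.i.d. symmetric variables with a fixed law of variance $1/2$. By the central limit theorem, for large $n$ it is at most $-\sqrt n/10$ with probability at least $1/4$. Given the types, the second bracket is symmetric and independent of the first. So the first two terms together are at most $-\sqrt n/10$ with probability at least $1/8$.

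The third bracket has mean at most $nh/m\le\sqrt{10n}/64\le\sqrt n/20$, and variance at most $nh\le n/m$. It is therefore below $\sqrt n/10$, except with probability $400/m$. For large $d$, the second difference is thus negative with probability at least $1/16$.

Two independent runs now select different levels with probability at least $1/16$. Their expected errors then differ by at least $h/60$. Hence

$$\mathrm{Var}(I[f_S])\ge ch^2\ge c\sqrt d/N.$$

By bounded differences, $\mathrm{Var}(I_S[f_S])\le1/(4n)$. So for large $d$ the same lower bound holds for $I[f_S]-I_S[f_S]$. $\square$

**Proof of Theorem 4.1(c)**

Take $m=1$ and $q=\lfloor d/2\rfloor$. The probability $\mathbb P(L_1<L_0)$ is continuous in $x_1$. By (12), it is close to $1$ at $x_1=h/20$ and close to $0$ at $x_1=h$. Choose $x_1$ so that it equals $1/2$.

Given the types, $A_1$ is binomial and independent of the other terms, so $\mathbb P(L_1=L_0)\le C/\sqrt n$. Each level is therefore selected with probability at least $1/3$. The two expected errors differ by at least $h/60\ge c\sqrt{d/N}$. The empirical error is handled as in (b). $\square$

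### 6.2 Compactness and stability

**Proof of Theorem 4.4**

Assume (a). The loss class is relatively compact in $C(Z)$, and hence uGC. By Theorem 4.3, the difference $V(f_S,\cdot)-V(f_{S^i},\cdot)$ tends to zero in $L_1(\mu)$, in probability. These differences lie in a fixed compact subset of $C(Z)$. In such a set, convergence to zero in $L_1(\mu)$ implies uniform convergence on $\operatorname{supp}\mu$, because every uniform limit point vanishes there. This gives (b).

For the converse we follow the idea of [16], and use a pointwise limit of hypotheses as the target. Suppose that (a) fails. Then there are $f_1,f_2,\dots\in\mathcal H$ at mutual sup distance at least some $\epsilon>0$. Let $(x_l)$ be a dense sequence of distinct points of $X$. After passing to a subsequence, $f_j(x_l)\to y_l$ for every $l$. Let $\mu$ give mass $2^{-l}$ to $(x_l,y_l)$.

The numbers $c_j=\sup_l|f_j(x_l)-y_l|$ satisfy $c_j+c_{j'}\ge\epsilon$ for $j\ne j'$. After discarding at most one function, all of them are at least $\epsilon/2$. So each $f_j$ has loss above $\epsilon^2/5$ at some atom, while at each fixed atom the losses tend to zero as $j\to\infty$.

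On samples of atoms, define $f_S$ by induction on $n=|S|$. Start with $f_1$ on the empty sample. Let $f_S$ be the first $f_j$ such that $I_S[f_j]\le n^{-2}$ and

$$\sup_{z\in\operatorname{supp}\mu}|V(f_j,z)-V(f_{S^i},z)|\ge\epsilon^2/8\qquad\text{for all }i\le n .$$

All sufficiently large $j$ satisfy both conditions. On the other samples, which have probability zero, use any symmetric choice of an $n^{-2}$-minimizer. This is an ERM with tolerance $n^{-2}$ that violates (b). $\square$
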